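# Value Gaps of Mixed Integer Programs with *m* Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a mixed-integer program with *m* independent equations, integer coefficients, a rational right-hand side, and non-negative variables without upper bounds. We show that its value exceeds that of its linear relaxation by at most 1.28*m* + 2.1 times the largest maximal minor of the constraint matrix bordered by the cost row. No factor smaller than *m* is valid. If Δ is the largest maximal minor of the constraint matrix itself, every optimal vertex of the relaxation is within $O(m\log(2+m^{-1}\log\Delta))\,\Delta$ of a mixed-integer optimum in the maximum norm. When $m\ge 8\Delta-4$, both factors can be replaced by *m*, and this determines the worst-case distance to within one unit.

**Key words:** 1) Mixed-integer programming 2) Integrality gap 3) Proximity 4) Subdeterminants 5) Geometry of numbers

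---

This paper concerns the difference between the value $G(b)$ of the program

$$\text{(MIP)}\qquad \min\ cx+dy\quad\text{subject to}\quad Ax+By=b,\quad x,y\ge0,\quad x\text{ integer},$$

and the value $L(b)$ of the program (LP) obtained by dropping integrality. Blair and Jeroslow proved that an optimum of (LP) lies within a distance independent of $b$ of an optimum of (MIP), and hence that $G-L$ is bounded [6, Theorem 1.2 and Corollary 1.3]. We ask how these constants depend on the number $m$ of equations.

Write $z=(x,y)$, $f=(c,d)$, $M=[A,B]$ and $p=\operatorname{rank}B$, with $p=0$ for a pure-integer program. The following is assumed throughout.

> (SA) $M$ is an integer $m\times n$ matrix of rank $m$, with $1\le m<n$; $b$ is rational; (MIP) is consistent; and $L(b)$ is finite.

Let $\Delta$ be the largest absolute $m\times m$ minor of $M$. For a set $S=\{j_0<\dots<j_m\}$ of columns, let $g^S$ have entry $(-1)^l\det M_{S\setminus j_l}$ in position $j_l$ and zeros elsewhere. These integer vectors span $\ker M$. For a row vector $w$ put

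$$\Delta(w)=\max_S|wg^S|,\qquad K=\operatorname{conv}\{\pm g^S\}.$$

Thus $\Delta(w)$ is the largest absolute maximal minor of $M$ bordered by the row $w$. Every $v\in K$ satisfies

$$\|v\|_\infty\le\Delta,\qquad \|v\|_1\le(m+1)\Delta. \tag{1}$$

Our results are these.

- The gap is at most $(1.28m+2.1)\Delta(f)$ (Theorem 2.5).
- Every optimal vertex of (LP) differs from some optimum of (MIP) by a vector of $\rho K$, where $\rho=O(m\log(2+m^{-1}\log\Delta))$ (Theorem 3.1).
- If $m\ge8\Delta-4$, both factors can be taken to be $m$ (Theorem 3.2). Neither can be taken smaller (Proposition 3.3).

The classical bound of Cook, Gerards, Schrijver and Tardos [9] has the factor $n-m$. Paat, Weismantel and Weltge [16] replaced the number of variables by the number of integer variables. The best mixed-integer bound in $m$ and $\Delta$ known to us is that of Lee, Paat, Stallknecht and Xu [14, Corollary 6], stated for integer $b$. It gives an $\ell_1$-distance below

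$$3m^2\log_2\!\big(2\sqrt{2m}\,\Delta^{1/m}\big)\,\Delta, \tag{2}$$

and so a gap below $\|f\|_\infty$ times (2). We show that the worst-case gap has exact order $m^2\Delta\|f\|_\infty$. For the distance, we replace the logarithm in (2) by a multiple of $\log(2+m^{-1}\log\Delta)$.

For pure-integer programs with integer $b$, Eisenbrand and Weismantel [10] give the $\ell_1$-bound $m(2m+1)^m\Delta$. Kuhlmann and Xu [13] give sharp bounds for $m\le2$, and record the $\ell_\infty$-bound $(4m+4\Delta-2)\Delta/9$ for all $m$. Bounds in terms of $\det MM^T$ are in [2], [3]. Our lower bounds use fractional right-hand sides, as [6] allows, and say nothing about this special case.

Two questions are left open. We have not removed the doubly logarithmic factor from the distance, and we establish the exact factor $m$ only for $m\ge8\Delta-4$.

## Section 1: A Packing Inequality

The first lemma strengthens Blichfeldt's principle, which is its case $t=0$. The greedy elimination of characters in the proof is the device used to bound the Davenport constant in [11] and [1]. The use of a triangular submatrix resembles [7]. Zero-sum theorems were brought to bear on mixed-integer proximity in [16].

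**Lemma 1.1:** Let $\Lambda$ be a lattice of full rank in a real vector space $U$ of dimension $k\ge1$. Let $a^1,\dots,a^t\in\Lambda$ and $\mu_1,\dots,\mu_t\ge0$. Let $X\subseteq U$ be non-empty, bounded and convex, with a total order $\succeq$. Suppose that, for $\omega,\omega'\in X$, the conditions

$$\omega\succeq\omega',\qquad 0\le\xi_i\le\mu_i\ \ (i=1,\dots,t),\qquad \omega-\omega'+\sum_i\xi_ia^i\in\Lambda \tag{3}$$

imply $\omega=\omega'$ and $\xi=0$. Then every $\mu_i<1$, and

$$\frac{\operatorname{vol}X}{\det\Lambda}\le\prod_{i=1}^t(1-\mu_i). \tag{4}$$

*Proof:* If $\mu_i\ge1$, then $\omega=\omega'$ and the $i$-th unit vector $\xi$ satisfy (3), contrary to hypothesis.

Fix a positive integer $q$. Let $\Gamma=q^{-1}\Lambda/\Lambda$, a group of order $q^k$. Let $\gamma_i$ be the class of $a^i/q$, and put $k_i=\lfloor q\mu_i\rfloor<q$. Every character of $\Gamma$ maps $\gamma_i$ to a $q$-th root of unity.

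Start with the set $\mathcal C_0$ of all characters. Given $\mathcal C_{i-1}$, let $R_i$ consist of $k_i$ roots of unity that occur most often as $\chi(\gamma_i)$ for $\chi\in\mathcal C_{i-1}$. Put $\mathcal C_i=\{\chi\in\mathcal C_{i-1}:\chi(\gamma_i)\notin R_i\}$. Then

$$|\mathcal C_t|\le q^k\prod_i(1-k_i/q).$$

In the group algebra $\mathbb C[\Gamma]$ define

$$F=\prod_{i=1}^t\ \prod_{\zeta\in R_i}\big(1-\zeta^{-1}[\gamma_i]\big).$$

Multiplication by $F$ is diagonalizable, with eigenvalues $\chi(F)$. These vanish outside $\mathcal C_t$, so its rank is at most $|\mathcal C_t|$.

Now expand $F=\sum_jF_j\,[\sum_ij_i\gamma_i]$, where $0\le j_i\le k_i$ and $F_0=1$. For $\omega,\omega'\in X\cap q^{-1}\Lambda$, the coefficient of $[\omega']$ in $F[\omega]$ is the sum of those $F_j$ with

$$\omega-\omega'+\sum_i(j_i/q)a^i\in\Lambda .$$

By hypothesis this coefficient is $1$ if $\omega=\omega'$, and $0$ if $\omega\succ\omega'$. These coefficients form a non-singular triangular matrix, so the elements $F[\omega]$ are linearly independent. Therefore

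$$|X\cap q^{-1}\Lambda|\le q^k\prod_i(1-k_i/q).$$

Divide by $q^k$ and let $q\to\infty$. **Q.E.D.**

We next bound the left side of (4) from below. Let $E$ be a set of $m+k$ columns of $M$, with $k\ge1$ and $\operatorname{rank}M_E=m$. Put

$$U=\{h\in\ker M:\ h_j=0\text{ for }j\notin E\},\qquad\Lambda=U\cap\mathbb Z^n. \tag{5}$$

Given positive numbers $\ell_j$ for $j\in E$, let

$$Q=\{h\in U:\ |h_j|<\ell_j/2\text{ for }j\in E\},$$

and let $\sigma_l$ be the $l$-th elementary symmetric function of the numbers $\ell_j^{-2}$.

We use Vaaler's theorem [18] in the following form: if $Y$ is a real matrix of full column rank, then $\{\xi:\|Y\xi\|_\infty<1/2\}$ has volume at least $\det(Y^TY)^{-1/2}$. Cylinders like the one in part (2) below appear in [8, Lemma 2], and related volume arguments appear in [2], [3].

**Lemma 1.2:**

(1) $\operatorname{vol}Q/\det\Lambda\ge1/(\Delta\sqrt{\sigma_k})$.

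(2) If $\Delta(w)\le1$, $a\in U$, $wa>0$ and $X=(Q\cap\ker w)+[0,1]a$, then $\operatorname{vol}X/\det\Lambda\ge wa/\sqrt{\sigma_{k-1}}$.

*Proof:* Restrict all vectors to the coordinates in $E$. Choose a unimodular $R$ with $M_ER=[H,0]$, where $H$ is square, and put $\gamma=|\det H|\ge1$. The last $k$ columns of $R$ form a basis $W$ of $\Lambda$. The first $m$ rows of $R^{-1}$ are $H^{-1}M_E$. Jacobi's identity for complementary minors gives

$$|\det W_N|=|\det M_{E\setminus N}|/\gamma\le\Delta\qquad(N\subseteq E,\ |N|=k), \tag{6}$$

where $W_N$ consists of the rows of $W$ indexed by $N$.

For $|N|=k-1$, expansion along the first row gives $\det\binom{wW}{W_N}=wg$, where $g\in U$ vanishes on $N$ and does not depend on $w$. By (6), the entries of $g$ have the same absolute values as those of $g^{E\setminus N}/\gamma$. If they are not all zero, then $M_{E\setminus N}$ has a one-dimensional kernel, so $g=\pm g^{E\setminus N}/\gamma$. In either case,

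$$\left|\det\binom{wW}{W_N}\right|\le\Delta(w)\qquad(N\subseteq E,\ |N|=k-1). \tag{7}$$

Use the coordinates given by $W$, so that $\det\Lambda=1$. Divide row $j$ of $W$ by $\ell_j$. Vaaler's theorem, the Cauchy–Binet formula and (6) then give part (1).

For part (2), write $a=(wa)W\alpha$, so that $wW\alpha=1$. If $k=1$, then (7) gives $|\alpha|\ge1$, which is the claim.

If $k\ge2$, choose a basis matrix $V$ of $\ker(wW)$ with $|\det[\alpha,V]|=1$. Then

$$\operatorname{vol}X=wa\cdot\operatorname{vol}_{k-1}\{\xi:\ |(WV\xi)_j|<\ell_j/2,\ j\in E\}.$$

Multiplying the matrix in (7) on the right by $[\alpha,V]$ shows that $|\det(W_NV)|\le1$ whenever $|N|=k-1$. Apply Vaaler's theorem and Cauchy–Binet to $WV$, with row $j$ divided by $\ell_j$. **Q.E.D.**

## Section 2: Value Gaps

Fix an optimal vertex $z^0$ of (LP), and a basis $J^0$ containing its support. Write $h\succ0$ if the first non-zero entry of

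$$\Big(fh,\ \sum_{j\notin J^0}h_j,\ h_1,\dots,h_n\Big)$$

is positive, and $z\succ z'$ if $z-z'\succ0$. This is a total order compatible with addition.

By Meyer's theorem [15], the convex hull of the feasible set of (MIP) is a polyhedron. Successive minimization of the forms above ends at a vertex $z^I$ of it. This is the least feasible point of (MIP) in our order, and in particular it is optimal. Put

$$v=z^I-z^0,\qquad u=\lfloor z^I\rfloor,\qquad T=\{j:v_j>0\},\qquad O=\{j:v_j<0\}.$$

Note that $O\subseteq\operatorname{supp}z^0\subseteq J^0$. Define

$$C=\{h\in\ker M:\ h_j\ge0\text{ on }T,\ \ h_j\le0\text{ on }O,\ \ h_j=0\text{ elsewhere}\},$$

$$P=\{h\in C:\ h\le u\}.$$

The columns in $O$ are independent, so $P$ is a polytope.

**Lemma 2.1:**

(1) No integer $h\in\ker M$ satisfies both $h\succ0$ and $h\le u$.

(2) Every non-zero $h\in C$ has $h\succ0$. Hence $0$ is the only integer point of $P$.

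(3) At most $p$ coordinates of $z^I$ are not integers.

*Proof:* (1) Otherwise $z^I-h$ would be a feasible point of (MIP) preceding $z^I$.

(2) For small $\varepsilon>0$, the point $z^0+\varepsilon h$ is feasible in (LP), so $fh\ge0$. The coordinates of $h$ outside $J^0$ are non-negative. They are not all zero, because $J^0$ is a basis. So $h\succ0$.

(3) The columns of $B$ in the support of $z^I$ are independent. Otherwise a small move along a dependence among them would be feasible in both directions, and $z^I$ would not be a vertex. **Q.E.D.**

For the rest of this section, let $w$ satisfy $\Delta(w)\le1$, and put

$$\varphi=\max\{wh:h\in P\}.$$

The next lemma separates the effect of the continuous variables from $\varphi$. Each fractional coordinate can cost as much as $1$, but it costs at most $1/2$ once $\varphi$ is positive.

**Lemma 2.2:** $\quad wv\le\max\{p,\ \varphi+p/2\}$.

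*Proof:* The number $\varphi$ is the value of a linear program with equations $Mh=0$ and integer bounds on the variables. Take an optimal basis $J$, with basic optimum $h^*$ and reduced prices $\bar w=w-w_JM_J^{-1}M$. The optimality conditions give

$$\bar w_j\ge0\quad(j\in O),\qquad\varphi=\sum_{j\in T}\bar w_j^+u_j,$$

where $\bar w_j^+=\max\{\bar w_j,0\}$. Put $D=|\det M_J|$. We have $\bar w_j=0$ on $J$, and $|\bar w_j|=|wg^{J\cup\{j\}}|/D\le1/D$ elsewhere. Since $v\le z^I$, Lemma 2.1(3) gives

$$wv=\bar wv\le\sum_{j\in T}\bar w_j^+z^I_j\le\varphi+p/D.$$

If $D\ge2$, we are done. If $D=1$, then $h^*$ is integer, so $h^*=0$ by Lemma 2.1(2), and $\varphi=0$. **Q.E.D.**

It remains to bound $\varphi$, and we may suppose $\varphi>0$. Put

$$E=J^0\cup\{j\in T:u_j\ge1\},\qquad k=|E|-m,$$

and define $U$ and $\Lambda$ by (5). Then $P\subseteq U$, so $k\ge1$. Also $u_j\ge1$ for each of the $k$ indices in $E\setminus J^0$.

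**Lemma 2.3:** There is $\bar h\in P$ with $w\bar h=\varphi$ and

$$\bar h=\sum_{i=1}^t\lambda_ia^i,\qquad t\le k,\quad\lambda_i>0,\quad a^i\in C\cap\Lambda,\quad0<wa^i\le1.$$

Consequently $\sum_i\lambda_i\ge\varphi$. Moreover $\sum_i\xi_ia^i\in P$ whenever $0\le\xi_i\le\lambda_i$.

*Proof:* By Carathéodory's theorem, a maximizer is a positive combination of at most $k$ primitive integer vectors $a^i$ on extreme rays of $C\cap U$.

Each $a^i$ has minimal support in $\ker M$. Extend this support to a set $S$ of $m+1$ columns of rank $m$. Then $g^S$ is a non-zero integer multiple of $a^i$, so $|wa^i|\le1$.

All the $a^i$ lie in one orthant, so reducing their coefficients keeps the sum in $P$. Hence the terms with $wa^i\le0$ may be deleted. **Q.E.D.**

We now apply Section 1. Parts (1) and (2) below allow a wider box in the coordinates outside $J^0$, where $z^I$ has room to move in both directions.

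**Lemma 2.4:** Let $0\le\theta<1$. Take $\ell_j=1$ on $J^0$, and $\ell_j=2-\theta$ on $E\setminus J^0$. In (1) and (2), all factors of the products are positive.

(1) $1\le\Delta\sqrt{\sigma_k}\,\prod_i(1-\theta\lambda_i)$.

(2) If $w=f$ and $0<\alpha<\theta$, then $\alpha\varphi\le\sqrt{\sigma_{k-1}}\,\prod_i(1-(\theta-\alpha)\lambda_i)$.

(3) $\varphi\le1+\frac12\ln\binom{m+k}{m+1}$.

*Proof:* We first observe that

$$h=\eta+h'\in\Lambda,\quad|\eta_j|<\ell_j\ \ (j\in E),\quad h'\in\theta P\quad\Longrightarrow\quad h\le u. \tag{8}$$

Indeed, on $J^0$ we have $h_j<1+u_j$. On $E\setminus J^0$ we have $h_j<2-\theta+\theta u_j\le1+u_j$. Since $h$ and $u$ are integer and $h$ vanishes outside $E$, (8) follows.

(1) Apply Lemma 1.1 with $X=Q$, the order $\succeq$ defined above, and $\mu_i=\theta\lambda_i$. Let $h=\omega-\omega'+\sum_i\xi_ia^i$ be as in (3). By (8), $h\le u$.

Each of the summands $\omega-\omega'$ and $\xi_ia^i$ is $\succeq0$. So Lemma 2.1(1) forces $h=0$, and then every summand is zero. The hypothesis of Lemma 1.1 therefore holds. Combine (4) with Lemma 1.2(1).

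(2) Take $X=(Q\cap\ker f)+[0,\alpha]\bar h$, the same order, and $\mu_i=(\theta-\alpha)\lambda_i$. If $\omega\succeq\omega'$, then $f\omega\ge f\omega'$. Hence

$$\omega-\omega'=\eta+\tau\bar h,\qquad|\eta_j|<\ell_j,\qquad0\le\tau\le\alpha.$$

Since $\tau\bar h+\sum_i\xi_ia^i\in\theta P$, implication (8) applies again. The hypothesis of Lemma 1.1 follows as in (1). Now use Lemma 1.2(2) with $a=\alpha\bar h$.

(3) We may suppose $\varphi>1$. For this part take every $\ell_j=1$, and let

$$X=(Q\cap\ker w)+[0,1/\varphi]\bar h,\qquad\mu_i=(1-1/\varphi)\lambda_i.$$

Order $X$ by the value of $w$, breaking ties by any total order.

A lattice vector $h$ as in (3) has the form $\eta+h'$, where $w\eta=0$, $\|\eta\|_\infty<1$, and

$$h'=\tau\bar h+\sum_i\xi_ia^i\in P,\qquad\tau\ge0.$$

Within $\ker M$, the polytope $P$ is defined by integer bounds on the coordinates. So $h\in P$, and $h=0$ by Lemma 2.1(2).

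Then $0=wh=\tau\varphi+\sum_i\xi_iwa^i$. This gives $\tau=0$ and $\xi=0$, and hence $\omega=\omega'$. Lemmas 1.1 and 1.2(2) now yield

$$\binom{m+k}{k-1}^{-1/2}\le\prod_i(1-\mu_i)\le\exp(1-\varphi).$$

**Q.E.D.**

We shall use $\theta=2/3$, for which the dependence on $k$ disappears. In this case

$$\sigma_l\le3^{-l}\prod_{j\in E}(1+3\ell_j^{-2})=3^{k-l}\,4^m\,(43/48)^k.$$

The inequality $s\le\exp(s-1)$, with $s=\frac43(1-\mu)$, gives $1-\mu\le\kappa\exp(-4\mu/3)$, where $\kappa=\frac34\exp(1/3)$. One checks that $1<\kappa^2<1.096<48/43$. Since $t\le k$, we obtain for all $\mu_i\in[0,1)$

$$\sqrt{\sigma_l}\,\prod_{i=1}^t(1-\mu_i)\le3^{(k-l)/2}\,2^m\exp\Big(-\frac43\sum_i\mu_i\Big). \tag{9}$$

**Theorem 2.5:** Under (SA),

$$0\le G(b)-L(b)\le\Big(\frac p2+0.78m+2.1\Big)\Delta(f)\le(1.28m+2.1)\,\Delta(f). \tag{10}$$

*Proof:* We have $G(b)-L(b)=fv\ge0$. If $\Delta(f)=0$, then $f$ vanishes on $\ker M$ and there is nothing to prove. Otherwise scale $f$ so that $\Delta(f)=1$, and take $w=f$.

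Suppose $\varphi>9/8$. Apply Lemma 2.4(2) with $\theta=2/3$ and $\alpha=3/(4\varphi)<\theta$. By (9) and $\sum_i\lambda_i\ge\varphi$,

$$\frac34\le\sqrt3\;2^m\exp\Big(-\frac43\Big(\frac23\varphi-\frac34\Big)\Big).$$

Therefore

$$\varphi\le\frac98\Big(m\ln2+1+\ln\frac4{\sqrt3}\Big)<0.78m+2.1.$$

This bound is trivial if $\varphi\le9/8$. Since $p\le m$, Lemma 2.2 gives (10). **Q.E.D.**

By (1), $\Delta(f)\le(m+1)\Delta\|f\|_\infty$. So the supremum in [6, Corollary 1.3] is at most

$$(1.28m+2.1)(m+1)\,\Delta\,\|f\|_\infty. \tag{11}$$

For pure-integer programs, (10) also makes the penalty in [6, Theorem 1.5(2)] explicit. Any penalty coefficient greater than $(0.78m+2.1)\Delta(c)$ serves for every feasible right-hand side.

## Section 3: Distances Between Optima

The point $z^I$ was chosen without reference to $w$. By separation, a vector $v\in\ker M$ lies in $\rho K$ exactly when $wv\le\rho$ for all $w$ with $\Delta(w)\le1$. Bounds on $\varphi$ that hold for every such $w$ therefore bound $z^I-z^0$ in all norms at once.

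Lemma 2.4(2) is not available here, since it requires $w=f$. This is why $\Delta$ enters the next estimate.

**Theorem 3.1:** Under (SA), for every optimal vertex $z^0$ of (LP) there is an optimum $z^I$ of (MIP) with $z^I-z^0\in\rho K$, where

$$\rho=\frac p2+\min\Big\{0.78m+\frac98\ln\Delta,\ \ 1+\frac{m+1}2\ln\Big(10+\frac{8\ln\Delta}m\Big)\Big\}. \tag{12}$$

In particular, $\|z^I-z^0\|_\infty\le\rho\Delta$ and $\|z^I-z^0\|_1\le\rho(m+1)\Delta$.

*Proof:* Both terms of the minimum exceed $p/2$. By Lemma 2.2, it suffices to show that each bounds $\varphi$. We may suppose $\varphi>0$.

Lemma 2.4(1) with $\theta=2/3$, together with (9), gives $1\le\Delta\,2^m\exp(-8\varphi/9)$. This proves the first bound.

For the second, use Lemma 2.4(1) with $\theta=0$, which amounts to a support bound of the kind in [4]. Here

$$\sigma_k\le4^{-k}\prod_{j\in E}(1+4\ell_j^{-2})=5^m2^{-k},$$

so $2^k\le5^m\Delta^2$. Hence $m+k\le3.33m+2.89\ln\Delta$, and

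$$\binom{m+k}{m+1}\le\Big(\frac{e(m+k)}{m+1}\Big)^{m+1}\le\Big(10+\frac{8\ln\Delta}m\Big)^{m+1}.$$

Now apply Lemma 2.4(3). **Q.E.D.**

Thus $\rho\le(1.28+o(1))m$ when $\ln\Delta=o(m)$, and $\rho=O(m)$ when $\ln\Delta=O(m)$. If the entries of $M$ have absolute value at most $H$, Hadamard's inequality gives $\rho=O(m\log\log(4mH))$.

Lemma 2.2 shows that the factor $m$ is valid whenever $\varphi\le m/2$. For small $\Delta$ we can verify this with two known results, which are combined for pure-integer programs in [13].

**(KW)** [12, Theorem 4]. Let $M$ be as in (SA), and let $f'$ and $b'$ be integer. If $\min\{f'z:Mz=b',\ z\ge0\text{ integer}\}$ has an optimum, then it has one with at most $m+\Delta-1$ non-zero coordinates.

**(CKPW)** [8, Theorem 5, with the objective equal to $\alpha$]. Let $Y$ be an integer matrix with $k\ge2$ columns and rank $k$, and let $\beta$ be integer. Suppose that $\{\xi:Y\xi\le\beta\}$ is a polytope whose only integer point is $0$. Then, for every integer row vector $\alpha$, each point of the polytope satisfies
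$$\alpha\xi\le\tfrac{4k+2}9\,\Delta^\alpha .$$
Here $\Delta^\alpha$ is the largest absolute determinant formed by $\alpha$ and $k-1$ rows of $Y$.

By homogeneity and continuity, (CKPW) holds for real $\alpha$ as well.

**Theorem 3.2:** Assume (SA) and $m\ge8\Delta-4$. Then $G(b)-L(b)\le m\,\Delta(f)$. Moreover, for every optimal vertex $z^0$ of (LP) there is an optimum $z^I$ of (MIP) with $z^I-z^0\in mK$.

*Proof:* It suffices to show that $\varphi\le m/2$ for every $w$ with $\Delta(w)\le1$. Suppose $\varphi>0$.

By Lemma 2.1(1), $u$ is the least non-negative integer solution of $Mz=Mu$ in our order. Indeed, an earlier solution $z$ would give $h=u-z\succ0$ with $h\le u$. So $u$ is a vertex of the integer hull of that system, and is the unique optimum for some integer objective. By (KW),

$$k\le|\operatorname{supp}u|\le m+\Delta-1.$$

If $k=1$, Lemma 2.4(3) gives $\varphi\le1\le m/2$.

If $k\ge2$, express $P$ in the basis $W$ of Lemma 1.2. It is then described by rows of $W$ and their negatives, with integer right-hand sides, and its only integer point is $0$. For $\alpha=wW$, inequality (7) gives $\Delta^\alpha\le1$. By (CKPW),

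$$\varphi\le\frac{4(m+\Delta-1)+2}9\le\frac m2 .$$

**Q.E.D.**

We end with lower bounds. They exploit a fractional right-hand side in the manner of Lovász's example [17, Section 17.2] and its variant in [5]. The matrix is chosen so that a single family is close to extremal in both the $\ell_\infty$- and the $\ell_1$-norm.

**Proposition 3.3:** Let $m\ge2$ and $\Delta\ge1$ be integers, and let $\varepsilon\in(0,1)$ be rational. There is a program satisfying (SA), with $m$ equations, largest minor $\Delta$ and $\|f\|_\infty=1$, in which (LP) and (MIP) have unique optima $z^0$ and $z^I$, and

$$\|z^I-z^0\|_\infty\ge(1-\varepsilon)(m\Delta-1),$$

$$G(b)-L(b)=\|z^I-z^0\|_1\ge(1-\varepsilon)\,m^2\Delta/2.$$

For $\Delta=1$, another choice of cost, with the same optima, gives $\Delta(f)=1$ and $G(b)-L(b)=(1-\varepsilon)m$.

*Proof:* Let $B$ be a non-negative integer $m\times m$ matrix with determinant $\pm1$, and consider

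$$x+By=(1-\varepsilon)B\mathbf 1,\qquad x,y\ge0,\qquad x\text{ integer}.$$

Take any cost that equals, on the solutions of these equations, a constant plus a form in $y$ with positive coefficients. The unique optimum of (LP) is $y=0$, $x=(1-\varepsilon)B\mathbf 1$.

In (MIP) we have $y=(1-\varepsilon)\mathbf 1-B^{-1}x$, with $B^{-1}x$ integer. So $y\ge(1-\varepsilon)\mathbf 1$, and the unique optimum is $x=0$, $y=(1-\varepsilon)\mathbf 1$. Hence

$$z^I-z^0=(1-\varepsilon)(-B\mathbf 1,\ \mathbf 1).$$

The cost $\sum_jy_j-\sum_ix_i$ is of the required kind, and for it the gap equals $\|z^I-z^0\|_1$.

For $\Delta=1$, let $B$ be the lower triangular matrix of ones. It is totally unimodular, and remains so when a row of ones is added. Its last row has sum $m$, and its entries sum to $m(m+1)/2$. This gives the two displayed bounds. The cost $\sum_jy_j$ gives the last assertion.

For $\Delta\ge2$, let the first row of $B$ be $\beta=(\Delta-1,\Delta,\dots,\Delta)$. For $i=2,\dots,m$, obtain row $i$ by subtracting $1$ from the first $i$ entries of $\beta$. All entries lie between $0$ and $\Delta$, and $\Delta$ occurs.

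Consider a square submatrix, and replace each row but the first by its difference from the preceding row. Up to sign, the new rows are indicators of disjoint sets of columns. A non-zero determinant is therefore, up to sign, either one entry of the first row or a difference of two such entries. So every minor has absolute value at most $\Delta$.

For $B$ itself the disjoint sets are $\{1,2\},\{3\},\dots,\{m\}$, so $\det B=\pm(\beta_1-\beta_2)=\pm1$. The first row has sum $m\Delta-1$. Finally,

$$m+\sum_{i,j}B_{ij}=m^2\Delta-\frac{m(m+1)}2+1\ge\frac{m^2\Delta}2 .$$

**Q.E.D.**

The case $\Delta=1$ shows that no factor below $m$ is valid in Theorems 2.5, 3.1 or 3.2. The general case, compared with (11), shows that the worst-case gap has order $m^2\Delta\|f\|_\infty$ for all $m\ge2$ and $\Delta\ge1$.

Lastly, suppose $m\ge8\Delta-4$. Then the least constant in [6, Theorem 1.2] that serves, in the maximum norm, for the optimal vertices of all programs satisfying (SA) with these parameters lies between $m\Delta-1$ and $m\Delta$.
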